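# Exact Conditions for Robust Identification in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner may have to acquire a language $L$ while a second, unknown language $M$ filters its data, so that only $L\cap M$ is observed. Kaelbling, Lambert and Heinz defined strong and weak robustness for this situation, proved a sufficient condition for strong robustness, and asked for characterizations. We supply them. Our main theorem concerns classes in which every finite sample has a least consistent language. Such a class is strongly robust in the presence of a class $D$ exactly when its restriction to each single member of $D$ is identifiable in the limit. One learner, computable for indexed families, succeeds against every $D$ against which any learner succeeds. The hypothesis on finite samples cannot be weakened. We then characterize both notions for all pairs of classes, and for computable learners on indexed families. For automatic families both notions are decidable, and robustness against regular languages implies robustness against all languages.

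**Keywords:** identification in the limit, grammatical inference, incomplete data, telltale sets, automatic families

## 1 Introduction

This paper determines when a class of languages can be learned, in the sense of Gold [8], from data filtered by another constraint. The setting is that of Kaelbling, Lambert and Heinz [12]. A target $L$ comes from a class $C$, an interfering language $M$ comes from a class $D$, and the learner reads a text for $L\cap M$. It must converge to a language $H$ with $H\cap M=L\cap M$. If this is possible, $C$ is *weakly robust* in the presence of $D$. If it is possible with $H\in C$, then $C$ is *strongly robust*.

The main result of that work [12, Theorem 7] assumes that $C$ is intersection-closed and has a string extension learner which always returns the least member of $C$ containing its data. It concludes that $C$ is strongly robust in the presence of every class. Characterizing strong and weak robustness was left open.

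A theorem with this conclusion cannot treat a class that tolerates only some interference. For example, consider the zero-reversible languages [2], which include the language of strings with an even number of $a$'s. We will see that this class is strongly robust in the presence of all regular languages together, and hence of every subregular class used in phonology. Yet it is not even weakly robust in the presence of the one language $\{a^nb^n:n\ge0\}$.

We obtain three groups of results.

1. **An exact form of the main theorem of [12].** We drop intersection closure and string extension learnability, and assume only that finite samples have least covers in $C$. For every $D$, even an uncountable one, strong and weak robustness then coincide. They hold iff $\{L\cap M:L\in C\}$ is learnable for each $M\in D$ separately (Theorem 1). Thus nothing is gained by telling the learner which language interferes. This equivalence fails for every class without least covers. We also remove the structural hypotheses from the composition theorem of [12], and prove its converse for classes with least covers (Theorem 2).
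2. **Characterizations for all classes.** Theorem 3 characterizes both notions with no assumption on $C$ or $D$. Theorem 4 gives a simpler condition for countable classes, and a characterization for computable learners. Theorem 5 shows that two natural simplifications of these conditions are false.
3. **Decision procedures.** For automatic families, robustness is decidable, whether the interference is another automatic family or is unrestricted. In the latter case only finite languages and languages $xy^*z$ need to be tested (Theorem 6). For indexed families, even testing all decidable languages is insufficient (Theorem 7).

Fulk and Jain [7] studied identification when finitely many examples are missing. The work closest to ours lets the data be an arbitrary, or an arbitrary infinite, subset of the target. Jain and Kinber [10] characterized learning in such models for indexed families, and Kleinberg and Wei [14] gave a topological characterization for infinite subsets. Kobayashi and Yokomori [15, 16] studied convergence to the least member of a class containing the data; see also the lattice classes of Heinz et al. [9].

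When $D$ contains all languages, robustness amounts to finding a hypothesis between the data and the target. The conditions we recover for that case (Corollary 1(b,c)) are therefore essentially those of this earlier work, and we claim no novelty for them. For a restricted $D$, a correct hypothesis need not be a subset of the target, and its correctness depends on which languages could have interfered. This dependence is the subject of Theorems 1 to 5. Borrowed techniques are credited where they are used.

## 2 Background

### 2.1 Identification in the Limit

Fix a nonempty finite alphabet $\Sigma$. All classes of languages are nonempty, and FIN is the class of finite languages. A **text** for $X\subseteq\Sigma^*$ is an infinite sequence of strings and pause symbols whose strings are exactly those of $X$. The set of strings in a finite sequence $\sigma$ is $\mathrm{CT}(\sigma)$, and $\sigma$ is **over** $X$ if $\mathrm{CT}(\sigma)\subseteq X$.

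As in [12], convergence refers to the languages that the output grammars generate. We therefore take a **learner** to be a function $\varphi$ from finite sequences to languages. Its range is countable, so its outputs can be given finite names. It **converges to** $H$ on a text if its value is $H$ on all sufficiently long initial segments. A class is **learnable** if some learner converges to each member on every text for that member.

An **indexed family** is a sequence $(L_i)_{i\in\mathbb N}$ for which "$w\in L_i$" is decidable. A learner is **computable** if "$w\in\varphi(\sigma)$" is decidable. This means that it computes grammars in a formalism with a decidable membership problem. Learners are required to be computable only when we say so.

We use the locking lemma of Blum and Blum [5]. It holds for functions with values in any set.

**Lemma 1.** *If $\varphi$ converges to $H$ on every text for $X$, then there is a $\sigma$ over $X$, called a locking sequence, such that $\varphi(\sigma\tau)=H$ for all $\tau$ over $X$.*

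*Proof.* Otherwise every sequence over $X$ has an extension over $X$ on which the value is not $H$. Alternately take such an extension and append the next entry of a fixed text for $X$. The result is a text for $X$ on which $\varphi$ does not converge to $H$. □

If $\mathrm{CT}(\sigma)\subseteq Y\subseteq X$, then $\varphi$ also converges to $H$ on any text for $Y$ beginning with $\sigma$. This gives **Angluin's condition** [1]: each member $X$ of a learnable class has a finite subset $F$ such that no member $Y$ satisfies $F\subseteq Y\subsetneq X$.

### 2.2 Interference

Write $C\Cap D=\{L\cap M:L\in C,\ M\in D\}$. The following definition includes both notions of [12].

**Definition 1.** *Let $\mathcal H$ be a class. Then $C$ is **$\mathcal H$-robust in the presence of** $D$ if some learner has the following property. For all $L\in C$ and $M\in D$, there is an $H\in\mathcal H$ with $H\cap M=L\cap M$ to which the learner converges on every text for $L\cap M$. **Strong** robustness is the case $\mathcal H=C$. **Weak** robustness is the case where $\mathcal H$ contains all languages.*

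If a grammar formalism is prescribed for weak robustness, one takes $\mathcal H$ to be its class of languages. Theorems 3 and 4 cover this reading too.

Say that $H$ **fits** $X\in C\Cap D$ if $H\cap M=X$ for *all* $L\in C$ and $M\in D$ with $L\cap M=X$. The limit in Definition 1 depends only on the set $L\cap M$. So a learner witnesses $\mathcal H$-robustness iff, for each $X\in C\Cap D$, it converges on all texts for $X$ to one member of $\mathcal H$ that fits $X$.

### 2.3 Covers and Characteristic Samples

A **cover** of a set is a member of $C$ containing it. The class $C$ **has least covers** if every finite set that has a cover has one contained in all the others. Adapting a term of Angluin [2], a **characteristic sample** of a language $X$ is a finite $F\subseteq X$ such that every cover of $F$ contains $X$. Here $X$ need not belong to $C$.

A **bounded elastic sequence** consists of strings $w_0,w_1,\dots$, all in one member of $C$, and languages $K_0,K_1,\dots\in C$ such that
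$$\{w_0,\dots,w_{n-1}\}\subseteq K_n\quad\text{and}\quad w_n\notin K_n\qquad\text{for all } n.$$
Without the common bound this is the notion of infinite elasticity [22, 19].

**Lemma 2.** *Every subset of a member of $C$ has a characteristic sample iff $C$ has no bounded elastic sequence. If $M$ is the set of strings of such a sequence, then $C\Cap\{M\}$ is not learnable.*

*Proof.* Suppose $X\subseteq L\in C$ has no characteristic sample. Given $w_0,\dots,w_{n-1}\in X$, choose a cover $K_n$ of these strings with $X\not\subseteq K_n$, and choose $w_n\in X\setminus K_n$. This builds a bounded elastic sequence.

Conversely, let $M$ be the set of strings of such a sequence. Each finite subset of $M$ lies in some $K_n\cap M\subsetneq M$. Hence $M$ has no characteristic sample. Moreover $M\in C\Cap\{M\}$, and Angluin's condition fails at $M$. □

### 2.4 Automatic Families

The **convolution** $u\otimes v$ writes $u$ and $v$ on parallel tracks, padding the shorter one at its end. Longer tuples are treated likewise. A relation is **automatic** if the convolutions of its tuples form a regular language. Relations defined in first-order logic from automatic relations are effectively automatic, and first-order sentences about them are decidable [13].

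A family $(L_i)_{i\in I}$ is **automatic** if $I$ is regular and the relation "$i\in I$ and $w\in L_i$" is automatic [11]. We assume both are given by deterministic automata. Such a family is an indexed family. Every finite class of regular languages is automatic, including the local, piecewise and tier-based classes of [12] for a fixed factor width. So are infinite classes such as $\{x\Sigma^*:x\in\Sigma^*\}$.

An **infinite clique** of a binary relation $R$ is a sequence of distinct strings $z_0,z_1,\dots$ with $R(z_m,z_n)$ for all $m<n$. Given an automaton for $R$, the existence of an infinite clique is decidable in nondeterministic logarithmic space, hence in polynomial time ([3]; [4, Theorem 2.2]).

## 3 Robustness

We begin with classes that have least covers, where the answer is simplest. We then remove that assumption, and finally turn to decision procedures.

### 3.1 Classes with Least Covers

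**Theorem 1.** *Let $C$ have least covers. There is a learner $\varphi_C$, computable if $C$ is an indexed family, such that for every class $D$ the following are equivalent.*

1. *$C$ is strongly robust in the presence of $D$.*
2. *$C$ is weakly robust in the presence of $D$.*
3. *For each $M\in D$, the class $C\Cap\{M\}$ is learnable.*
4. *Every member of $C\Cap D$ has a characteristic sample.*
5. *$\varphi_C$ witnesses that $C$ is strongly robust in the presence of $D$.*

*If $C$ does not have least covers, then $D=\mathrm{FIN}$ satisfies (2), (3) and (4), but not (1).*

*Proof.* The implications (5)⇒(1)⇒(2) are immediate.

(2)⇒(3). If $\varphi$ witnesses (2), then $\sigma\mapsto\varphi(\sigma)\cap M$ learns $C\Cap\{M\}$. This step uses no assumption on $C$.

(3)⇒(4). Let $X=L\cap M$, and let $F\subseteq X$ be given by Angluin's condition for $C\Cap\{M\}$. Let $K$ be the least cover of $F$. Then $K\subseteq L$, so $F\subseteq K\cap M\subseteq X$. Since $K\cap M\in C\Cap\{M\}$, the choice of $F$ forces $K\cap M=X$. Every cover of $F$ contains $K$, and therefore contains $X$.

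(4)⇒(5). Let $\varphi_C(\sigma)$ be the least cover of $\mathrm{CT}(\sigma)$, or a fixed member of $C$ if there is no cover. Let $X=L\cap M$ have a characteristic sample $F$, with least cover $K$. Then $X\subseteq K\subseteq L$, so $K\cap M=X$. Whenever $F\subseteq S\subseteq X$, the covers of $S$ are exactly the members of $C$ containing $K$. Hence $\varphi_C$ converges to $K$ on every text for $X$.

For an indexed family $C=(L_i)$ we instead define $\varphi_C$ so that it finds $K$ in the limit. On a sequence $\sigma$ of length $n$, compute
$$J=\{j\le n:\mathrm{CT}(\sigma)\subseteq L_j\}.$$
Output $L_i$ for the least $i\in J$ such that $L_i\cap\Sigma^{\le n}\subseteq L_j$ for all $j\in J$. Output $L_0$ if there is no such $i$.

Let $k$ be the least index of $K$. On a text for $X$, once $F$ has appeared and $n\ge k$, we have $J=\{j\le n:K\subseteq L_j\}$. So $k$ passes the test. Each $i<k$ in $J$ has $L_i\supsetneq K$, and fails the test against $j=k$ for all large $n$. Thus this learner also converges to $K$.

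For the last assertion, let $C$ be any class and $D=\mathrm{FIN}$. The learner $\sigma\mapsto\mathrm{CT}(\sigma)$ gives (2), and hence (3). Each finite set is its own characteristic sample, which gives (4). Suppose (1) holds, and let $F$ be a finite set with a cover. Then $F\in C\Cap\mathrm{FIN}$, so some $H\in C$ fits $F$. In particular $F\subseteq H$. If $L$ is any cover of $F$ and $w\notin L$, then $L\cap(F\cup\{w\})=F$. Hence $H\cap(F\cup\{w\})=F$, and $w\notin H$. So $H$ is the least cover of $F$. □

A class with least covers therefore has a *largest* class of tolerable interference, namely $\{M: C\Cap\{M\}\text{ is learnable}\}$. The learner $\varphi_C$ handles all of it at once.

Theorem 7 of [12] is a special case. Its learner outputs least covers and, by the definition of string extension learning used there, converges on every text. On a text for $X$, its limit contains $X$ and is the least cover of a finite subset of $X$. That subset is a characteristic sample, so (4) holds for every $D$.

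**Corollary 1.** *Let $C$ be any class.*

- *(a) If $\mathrm{FIN}\subseteq D$, then $C$ is strongly robust in the presence of $D$ iff $C$ has least covers and $C\Cap\{M\}$ is learnable for each $M\in D$.*
- *(b) $C$ is strongly robust in the presence of every class iff it has least covers and no bounded elastic sequence.*
- *(c) $C$ is weakly robust in the presence of every class iff it has no bounded elastic sequence.*

*Proof.* Robustness passes from $D$ to its subclasses, so (a) follows from Theorem 1. For (b), let $D$ contain all languages and apply Theorem 1 and Lemma 2.

Necessity in (c) follows from Lemma 2 and the implication (2)⇒(3). For sufficiency, output the intersection of all covers of the data. On a text for $X=L\cap M$, once a characteristic sample has appeared, the output is the intersection $H$ of all covers of $X$. Since $X\subseteq H\subseteq L$, we have $H\cap M=X$. □

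We return to the example of the introduction, with $a,b\in\Sigma$. A language is zero-reversible if it is accepted by a partial deterministic automaton with at most one final state in which every letter acts injectively. These languages form an indexed family with least covers [2].

Every regular language $X$ has a characteristic sample with respect to this class. This is essentially due to Kobayashi and Yokomori [16], and the argument is short. Assume $X\neq\varnothing$ and take a trim deterministic automaton for it. For each state $q$, choose a string $u_q$ reaching $q$, empty for the initial state, and a string $v_q$ leading from $q$ to acceptance. Let $F$ contain each $u_qv_q$, each $u_q$ with $q$ final, and $u_qcv_r$ for each transition $q\xrightarrow{c}r$.

Suppose a zero-reversible automaton accepts all of $F$, and let $g(q)$ be its state after $u_q$. It accepts both $u_qcv_r$ and $u_rv_r$, so injectivity and the unique final state force a transition $g(q)\xrightarrow{c}g(r)$. The map $g$ also preserves initial and final states. Hence the automaton accepts all of $X$.

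By Theorem 1, the zero-reversible class is strongly robust in the presence of the regular languages, with a computable learner. Now let $M=\{a^nb^n:n\ge0\}$. Consider the automaton on states $0,\dots,d$ in which $a$ adds one, $b$ subtracts one, and $0$ is initial and final. It is zero-reversible and accepts $a^nb^n$ iff $n\le d$. So $\Sigma^*\cap M$ has no characteristic sample. As $\Sigma^*$ is zero-reversible, even weak robustness fails in the presence of $\{M\}$.

We turn to composition. Theorem 8 of [12] is the first assertion below, for classes that are intersection-closed and string extension learnable.

**Theorem 2.** *Let $A$, $B$ and $D$ be any classes. If $A$ is strongly robust in the presence of $B\Cap D$, and $B$ is strongly robust in the presence of $A\Cap D$, then $A\Cap B$ is strongly robust in the presence of $D$. If $A$ and $B$ have least covers, the converse holds.*

*Proof.* Run both learners and intersect their outputs. On the texts for $X=L_A\cap L_B\cap M$ they converge to some $H_A\in A$ and $H_B\in B$. The first guarantee gives $H_A\cap L_B\cap M=X$. Thus $X$ also arises from the target $L_B$ under interference from $H_A\cap M\in A\Cap D$. Since $H_B$ fits $X$, we obtain $H_B\cap H_A\cap M=X$, as required.

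For the converse, suppose a finite set $F$ has a cover in $A\Cap B$. It then has least covers $K_A\in A$ and $K_B\in B$, and $K_A\cap K_B$ is its least cover in $A\Cap B$. So Theorem 1 applies to $A\Cap B$, and each $X\in A\Cap B\Cap D$ has a characteristic sample $F$ with respect to that class. Then $X\subseteq K_A\cap K_B$, so $F$ is also characteristic with respect to $A$ and with respect to $B$. Apply Theorem 1 to each of them. □

Take $D=\{\Sigma^*\}$. For classes with least covers, we find that $A\Cap B$ is learnable iff every $A\Cap\{L_B\}$ with $L_B\in B$ and every $\{L_A\}\Cap B$ with $L_A\in A$ is learnable. A known sufficient condition is that both classes have finite elasticity [18].

### 3.2 Arbitrary Classes

Without least covers there may be no canonical hypothesis for a sample. A learner must group the observable languages so that one hypothesis serves each group.

**Definition 2.** *A **witness map** $T$ assigns to each $X\in C\Cap D$ a finite set $T(X)\subseteq X$. The **cell** of a finite set $F$ consists of those $Y\in C\Cap D$ such that $F\subseteq Y$ and every finite subset of $Y$ lies in some $X\in C\Cap D$ with $T(X)=F$.*

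Cells are locally closed in the topology of positive information, whose connection with telltale sets is developed by de Brecht and Yamamoto [6]. Li et al. [17] use assignments of finite witnesses, and padding of those witnesses, for the different task of generation in the limit.

**Theorem 3.** *Let $C$, $D$ and $\mathcal H$ be any classes. Then $C$ is $\mathcal H$-robust in the presence of $D$ iff there is a witness map such that, for each nonempty cell, a single member of $\mathcal H$ fits every language in that cell.*

*Proof.* (⇐) For each $F$ with a nonempty cell, let $H_F\in\mathcal H$ fit all its members. Call $F$ *active* on a finite set $S$ if $F\subseteq S\subseteq X$ for some $X$ with $T(X)=F$. The cell of an active $F$ is nonempty, since it contains this $X$. Fix a list of all finite sets. On $\sigma$, output $H_F$ for the first $F$ active on $\mathrm{CT}(\sigma)$, or a fixed member of $\mathcal H$ if there is none.

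Consider a text for $Y\in C\Cap D$. If $Y$ is in the cell of $F$, then $F$ is active from some point on. Otherwise either $F\not\subseteq Y$, or some finite subset of $Y$ lies in no $X$ with $T(X)=F$. In both cases $F$ is inactive from some point on. As $Y$ is in the cell of $T(Y)$, the learner converges to $H_F$ for the first $F$ whose cell contains $Y$. This limit fits $Y$ and is independent of the text.

(⇒) Let $\varphi$ witness robustness. For each $X\in C\Cap D$, let $H_X$ be its limit on the texts for $X$, and choose a locking sequence $\sigma_X$. Fix an injective numbering $\nu$ of finite sequences with $\nu(\sigma)\ge|\sigma|$. For finite $X$ put $T(X)=X$. For infinite $X$ choose $T(X)$ with
$$\mathrm{CT}(\sigma_X)\subseteq T(X)\subseteq X\quad\text{and}\quad |T(X)|=\nu(\sigma_X).$$

Let $F$ have a nonempty cell. If no infinite $X$ has $T(X)=F$, the cell is $\{F\}$, and the limit of $\varphi$ on the texts for $F$ fits it.

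Otherwise all infinite $X$ with $T(X)=F$ share the locking sequence $\sigma=\nu^{-1}(|F|)$. Let $Y$ be in the cell. Each finite subset of $Y$ lies in one of these infinite $X$, because the only finite language that can have witness $F$ is $F$ itself, which they all contain. Take a text for $Y$ beginning with $\sigma$. Each of its initial segments is over such an $X$, so $\varphi$ outputs $\varphi(\sigma)$ from $\sigma$ onward. Hence $\varphi(\sigma)=H_Y$, which belongs to $\mathcal H$ and fits $Y$. □

For countable classes the condition can be checked one language at a time.

**Definition 3.** *A **telltale pair** for $X\in C\Cap D$ is a pair $(T,H)$ such that $T\subseteq X$ is finite and $H$ fits every $Y\in C\Cap D$ with $T\subseteq Y\subseteq X$.*

A function is *limit-computable* if it is the pointwise limit of a uniformly computable sequence of functions. The search for stable sequences in the next proof follows Angluin [1].

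**Theorem 4.**

- *(a) Let $C$ and $D$ be countable. Then $C$ is $\mathcal H$-robust in the presence of $D$ iff every $X\in C\Cap D$ has a telltale pair $(T,H)$ with $H\in\mathcal H$.*
- *(b) Let $C=(L_i)$, $D=(M_j)$ and $\mathcal H=(H_k)$ be indexed families, and put $X_p=L_i\cap M_j$ for $p=\langle i,j\rangle$. A computable learner witnesses $\mathcal H$-robustness iff there are uniformly computably enumerable finite sets $T_p$ and a limit-computable function $h$ such that each $(T_p,H_{h(p)})$ is a telltale pair for $X_p$.*

*Proof.* (⇐) In both parts we have a list $X_0,X_1,\dots$ of $C\Cap D$ with telltale pairs $(T_p,G_p)$. Let $(T_{p,n},G_{p,n})$ equal $(T_p,G_p)$ for all large $n$. In (a) take these approximations to be constant. In (b) take the computable approximations at stage $n$.

On $\sigma$ of length $n$, output $G_{p,n}$ for the least $p\le n$ with $T_{p,n}\subseteq\mathrm{CT}(\sigma)\subseteq X_p$, or a fixed member of $\mathcal H$ if there is none. On a text for $Y\in C\Cap D$, an index $p$ eventually always passes this test if $T_p\subseteq Y\subseteq X_p$, and eventually always fails it otherwise. Every index of $Y$ is of the first kind. So the learner converges to $G_p$ for the least $p$ of that kind, and $G_p$ fits $Y$.

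(⇒) For (a), apply Theorem 3 and note that every $Y\in C\Cap D$ with $T(X)\subseteq Y\subseteq X$ lies in the cell of $T(X)$.

For (b), let $\varphi$ be the computable learner. Let $\psi(\sigma)$ be the least $k\le|\sigma|$ such that $H_k$ and $\varphi(\sigma)$ agree on $\Sigma^{\le|\sigma|}$, or $0$ if there is none. Then $\psi$ is computable. Whenever $\varphi$ converges to $H\in\mathcal H$, the function $\psi$ converges to the least index of $H$.

Call a sequence $\sigma$ over $X_p$ *stable* if $\psi(\sigma\tau)=\psi(\sigma)$ for all $\tau$ over $X_p$. One exists by Lemma 1. Fix a computable list of all finite sequences. Let $\sigma_{p,n}$ be the first sequence over $X_p$ that satisfies this equation for those $\tau$ over $X_p$ among the first $n$ in the list. It is computable from $p$ and $n$, and for large $n$ it equals the first stable sequence $\sigma_p$. Put
$$T_p=\bigcup_n\mathrm{CT}(\sigma_{p,n}),\qquad h(p)=\lim_n\psi(\sigma_{p,n}).$$
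The sets $T_p\subseteq X_p$ are finite and uniformly computably enumerable. If $Y\in C\Cap D$ and $T_p\subseteq Y\subseteq X_p$, then $\psi$ converges to $h(p)$ on a text for $Y$ beginning with $\sigma_p$. Hence $H_{h(p)}$ fits $Y$. □

For weak robustness the second component can be eliminated. If $(T,H)$ is a telltale pair for $X$, then $X\subseteq H$. So any $Y=L\cap M$ between $T$ and $X$ satisfies $Y\subseteq X\cap M\subseteq H\cap M=Y$, and $(T,X)$ is a telltale pair too. For countable classes, weak robustness thus says that each $X\in C\Cap D$ has a finite subset $T$ with
$$T\subseteq L\cap M\subseteq X\ \Longrightarrow\ X\cap M\subseteq L\qquad\text{for all }L\in C,\ M\in D.$$
For indexed families, a computable learner exists iff such sets can be uniformly enumerated. For necessity, apply (b) to the indexed family of the learner's outputs. For sufficiency, take $\mathcal H=(X_p)$ and $h(p)=p$.

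For strong robustness, neither countability in (a) nor the effectiveness of $h$ in (b) can be omitted.

**Theorem 5.** *There is a class $C$ of two regular languages with the following properties.*

- *(a) For some $D$, every member of $C\Cap D$ has a telltale pair with hypothesis in $C$, but $C$ is not strongly robust in the presence of $D$.*
- *(b) For some indexed family $D$, such telltale pairs exist with uniformly computably enumerable first components, but no computable learner witnesses strong robustness.*

*Proof.* Fix distinct strings $a_0,a_1$, and let $N=\Sigma^*\setminus\{a_0,a_1\}$. Let $C=\{L_0,L_1\}$, where $L_c=N\cup\{a_c\}$. We code finite objects as distinct strings of $N$. For any $D$ and any $X\in C\Cap D$, the definition of fitting gives two facts. If $a_c\in X$, then $L_c$ fits $X$. If $X\subseteq N$, then $L_c$ fits $X$ iff $X\cup\{a_c\}\notin D$.

(a) For $x\in\{0,1\}^\omega$, let $Y_x\subseteq N$ be the set of finite prefixes of $x$. These sets are pairwise incomparable. For $f:\{0,1\}^\omega\to\{0,1\}$, let $D_f$ consist of all the sets $Y_x\cup\{a_{f(x)}\}$. The class $C\Cap D_f$ consists of these sets and the $Y_x$. They have the telltale pairs $(\{a_{f(x)}\},L_{f(x)})$ and $(\varnothing,L_{1-f(x)})$, respectively.

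A successful learner must converge to $L_{1-f(x)}$ on the texts for $Y_x$, so it determines $f$. There are only $2^{\aleph_0}$ learners and $2^{2^{\aleph_0}}$ functions $f$. Hence some $D_f$ admits no learner.

(b) Relativizing a computably inseparable pair to the halting problem gives disjoint $\Sigma^0_2$ sets $A_0,A_1$ such that no limit-computable $f:\mathbb N\to\{0,1\}$ equals $0$ on $A_0$ and $1$ on $A_1$ [20]. Write
$$e\in A_c\iff\exists m\,\forall s\ Q(c,e,m,s),$$
with $Q$ decidable. Let $D$ consist of all singletons $\{e\}$ with $e\in\mathbb N$, and all sets
$$\{e,a_{1-c}\}\cup\{\langle c,e,m,s\rangle: s\text{ is least such that }\neg Q(c,e,m,s)\},$$
indexed by $(c,e,m)$. This is an indexed family of finite sets.

Take $T_p=X_p$. A telltale pair then needs only a member of $C$ that fits $X_p$. One exists unless $X_p\subseteq N$ and both $X_p\cup\{a_0\}$ and $X_p\cup\{a_1\}$ belong to $D$. In that case $X_p$ contains no quadruple, since a quadruple records $c$. So $X_p=\{e\}$ with $e\in A_0\cap A_1$, which is impossible.

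A successful computable learner would converge on each text $e,e,\dots$ to some $L_{f(e)}$. Testing its outputs for $a_1$ shows that $f$ is limit-computable. If $e\in A_c$, then $\{e,a_{1-c}\}\in D$, so $f(e)=c$. This contradicts the choice of $A_0$ and $A_1$. □

### 3.3 Deciding Robustness

Unrestricted interference ranges over uncountably many languages. For automatic families a pumping argument reduces it to very simple ones. The argument is the comb technique for cliques in automatic relations [21, 3, 4], and we prove the form we need.

**Lemma 3.** *If an automatic relation $R$ has an infinite clique, then there are strings $u,v,w$, with $v$ nonempty, such that $R(uv^mw,uv^nw)$ for all $m<n$.*

*Proof.* Fix a complete deterministic automaton for $R$ and a clique $(z_n)$. By König's lemma there is an infinite word $\alpha$ each of whose prefixes begins infinitely many $z_n$. Passing to a subsequence, we obtain positions $p_0<p_1<\cdots$ and strings $\gamma_n$ with
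$$z_n=\alpha[0,p_n)\,\gamma_n\quad\text{and}\quad|z_n|<p_{n+1}.$$
Write $\alpha_{mn}=\alpha[p_m,p_n)$. By the pigeonhole principle and Ramsey's theorem, a further subsequence has three properties:

- The state $q$ reached on $\alpha[0,p_n)\otimes\alpha[0,p_n)$ is independent of $n$.
- The map on states induced by $\varepsilon\otimes\gamma_n$ is independent of $n$.
- The map $f$ induced by $\varepsilon\otimes\alpha_{mn}$ is the same for all $m<n$.

Since $\alpha_{02}=\alpha_{01}\alpha_{12}$, the map $f$ is idempotent.

Put $u=\alpha[0,p_0)$, $v=\alpha_{02}$ and $w=\gamma_0$. Then $u\otimes u$ leads to $q$, and $v\otimes v$ loops at $q$. Let $r$ be the state reached from $q$ on $w\otimes v$. As $|w|<|\alpha_{01}|$, we have $w\otimes v=(w\otimes\alpha_{01})(\varepsilon\otimes\alpha_{12})$. So $r$ is in the image of $f$, and $\varepsilon\otimes v$ loops at $r$.

The string $z_0\otimes z_2=(u\otimes u)(w\otimes v)(\varepsilon\otimes\gamma_2)$ is accepted, so $\varepsilon\otimes w$ leads from $r$ to acceptance. Therefore, for $m<n$, the automaton accepts
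$$uv^mw\otimes uv^nw=(u\otimes u)(v\otimes v)^m(w\otimes v)(\varepsilon\otimes v)^{n-m-1}(\varepsilon\otimes w).\qquad\square$$

Part (a) below extends the first-order treatment of Angluin's condition by Jain, Luo and Stephan [11].

**Theorem 6.** *Let $C$ be an automatic family, and let $P=\mathrm{FIN}\cup\{xy^*z:x,y,z\in\Sigma^*\}$. Each statement below holds for both strong and weak robustness.*

- *(a) Given $C$ and an automatic family $D$, it is decidable whether $C$ is robust in the presence of $D$. If it is, a computable learner witnesses this.*
- *(b) $C$ is robust in the presence of every class iff it is robust in the presence of $P$.*
- *(c) Given $C$, it is decidable whether $C$ is robust in the presence of every class. For weak robustness this takes polynomial time.*

*Proof.* (a) Write $X_{ij}=L_i\cap M_j$. A telltale pair for $X_{ij}$ remains one when its finite set is enlarged within $X_{ij}$. So we may take that set to be $X_{ij}\cap\Sigma^{\le|s|}$ for some string $s$. This set forms a telltale pair with $L_k$ iff
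$$\forall i',j'\ \bigl(X_{ij}\cap\Sigma^{\le|s|}\subseteq X_{i'j'}\subseteq X_{ij}\ \Longrightarrow\ L_k\cap M_{j'}=X_{i'j'}\bigr).$$
This is a first-order formula $\theta(i,j,s,k)$ in automatic relations. By Theorem 4(a), strong robustness is the decidable sentence $\forall i,j\,\exists s,k\ \theta$. When it holds, $s$ and $k$ can be found by search, and Theorem 4(b) gives a computable learner. For weak robustness, replace $L_k$ by $X_{ij}$.

(b) Define $R(w\otimes i\otimes e,\ w'\otimes i'\otimes e')$ to hold iff $i,i',e\in I$ and
$$e=e',\qquad w\in L_e\setminus L_i,\qquad w\in L_{i'}.$$
This relation is automatic. Its infinite cliques are exactly the sequences $(w_n\otimes i_n\otimes e)_n$ in which $(w_n,L_{i_n})_n$ is an elastic sequence bounded by $L_e$.

Suppose $C$ has a bounded elastic sequence. Lemma 3 gives a clique of the form $(uv^nw)_n$. Projecting onto the first track and erasing padding is a homomorphism. So the strings of the corresponding elastic sequence are $xy^nz$ for some $x,y,z$. By Lemma 2, $C\Cap\{xy^*z\}$ is not learnable, and so $C$ is not weakly robust in the presence of $P$.

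Thus either kind of robustness in the presence of $P$ excludes bounded elastic sequences. Strong robustness also forces least covers, as $\mathrm{FIN}\subseteq P$. Corollary 1 now gives robustness in the presence of every class. The other direction is immediate.

(c) An automaton for $R$ is a product of a constant number of copies of the given automata, with a check on the format. It can be built in polynomial time. By Corollary 1(c), the clique test of Section 2.4 decides weak robustness.

For strong robustness, test in addition two first-order conditions:

- (i) $C$ has a least member.
- (ii) Whenever a set $L_i\cup\{w\}$ has a cover, it has a least cover.

These conditions give least covers by induction on the size of a finite set $F$. Indeed, if $K$ is the least cover of $F$, then $F\cup\{w\}$ and $K\cup\{w\}$ have the same covers. Conversely, suppose $C$ has least covers and no bounded elastic sequence. Then every set with a cover has a least one, namely the least cover of its characteristic sample. So (i) and (ii) hold. By Corollary 1(b), the test is correct. □

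Parts (b) and (c) fail for indexed families, even when all their members are regular. We use two classical facts about computable trees of finite sequences of natural numbers [20]. Having no infinite branch is a $\Pi^1_1$-complete property. Also, some computable tree has an infinite branch but no hyperarithmetical one.

**Theorem 7.** *The set of programs for indexed families that are strongly robust in the presence of every class is $\Pi^1_1$-complete. Some intersection-closed indexed family of regular languages is strongly robust in the presence of all hyperarithmetical languages, but is not weakly robust in the presence of all languages.*

*Proof.* Defining an indexed family and having least covers are arithmetical properties of a program. Having no bounded elastic sequence is $\Pi^1_1$. Corollary 1(b) gives the upper bound.

Given a nonempty computable tree, code its nodes as strings. Let $B_s$ be the finite set of prefixes of a node $s$, including $s$. Let $C$ consist of $\Sigma^*$ and all the $B_s$. This is an indexed family, uniformly in the tree. It is closed under intersections of nonempty subfamilies, so it has least covers.

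A finite language is its own characteristic sample. If a language has a finite subset lying in no $B_s$, that subset is a characteristic sample. The remaining languages are exactly the infinite chains of nodes. These have no characteristic sample, since each of their finite subsets has a finite cover. As $\Sigma^*\in C$, Theorem 1 shows that $C$ is robust in the presence of every class, in either sense, iff the tree has no infinite branch. This proves hardness.

Finally, take a tree with an infinite branch but no hyperarithmetical one. An infinite chain computes the branch on which it lies. Hence every hyperarithmetical language has a characteristic sample, and Theorem 1 gives the second assertion. □

## 4 Conclusions

We have characterized strong and weak robustness for every pair of classes, answering the question of Kaelbling, Lambert and Heinz. Of the hypotheses of their main theorem, the existence of least covers is the one that governs interference. It is equivalent to strong robustness against finite languages. When it holds, robustness against any class reduces to ordinary learnability under each interfering language separately, and one learner succeeds whenever any does. For such classes, learnability of a pointwise intersection can also be checked with one factor fixed at a time.

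For automatic families all of these robustness properties are decidable. We have not determined the exact complexity of the strong case. It also remains open how much of Theorem 1 survives when a text can contain strings from outside the target.
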